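# Can an Optimizer Replace Normalization in Binary Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary Neural Networks (BNNs) train poorly without Batch Normalization (BatchNorm), and the accepted explanation is that their gradients explode. A gradient that is merely large, however, can be clipped or rescaled. We prove that there is an obstruction that no such remedy removes. We study the learning of a $d$-dimensional convolutional filter below $L$ fixed random binary layers of width $K$, from straight-through gradients of the hinge loss. Without normalization, the gradients of the first $K^{L/2-\epsilon}$ examples are statistically indistinguishable from gradients computed with random labels, so every optimizer that uses them stays at chance level. With BatchNorm, or with dot products divided by $\sqrt K$, $O(d)$ examples suffice. The exponent $L/2$ is sharp.

## 1 Introduction

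BNNs (Hubara et al., 2018) restrict weights and activations to $\{-1,+1\}$ and are trained with a straight-through estimator. Nearly all of them contain BatchNorm layers (Ioffe and Szegedy, 2015). Sari et al. (2019) asked why, and answered with a variance calculation: without BatchNorm the gradient explodes. This does not yet show that training fails. Their own experiments use Adam, which is insensitive to the scale of the gradient, and the accuracy still collapses. Could a better optimizer succeed?

Earlier theory leaves this open. Blumenfeld et al. (2019) and Yang et al. (2019) describe signal propagation at initialization. Eilers et al. (2024) and Eamaz (2026) study straight-through training of networks that are already scaled by $1/\sqrt K$. Yin et al. (2019) and Jeong et al. (2025) analyse the learning of a convolutional filter under a single binary activation. Our model is a deep version of theirs. Closest in spirit, Philipp et al. (2017) argue that rescaling does not cure exploding gradients in full-precision networks, and give a conditional bound on the number of updates. Balduzzi et al. (2017) relate depth to noisy gradients. Shalev-Shwartz et al. (2017) and Abbe and Sandon (2020) show that gradients can be uninformative because the target, such as a parity, is hard. Here the target is easy and the gradients are observed exactly.

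To our knowledge, this is the first proof that normalization is needed in binary training regardless of the optimizer. Briefly, i) without normalization, every gradient-based optimizer needs $K^{L/2}$ examples, up to logarithms, to beat random guessing; ii) with BatchNorm, or with the fixed scale of Sari et al., $O(d)$ examples suffice; iii) the exponent $L/2$ is sharp, and $K^{L/2}$ is also the true order of the explosion of the gradient variance.

## 2 Preliminaries

An input $z=(z_1,\dots,z_K)$ consists of $K$ independent standard Gaussian patches in $\mathbb R^d$. As is customary, the first layer is a full-precision convolution. With filter $w$, the network computes
$$t_j=\frac{\langle w,z_j\rangle}{\|w\|},\quad x^0=\operatorname{sign}(t),\quad s^l=W^lx^{l-1},\quad x^l=\operatorname{sign}(s^l/a),\quad f_w(z)=\frac{\langle v,x^L\rangle}{K},$$
for $l=1,\dots,L$. The matrices $W^l$ are $K\times K$, and $K$ is odd. We regard $v$ as the single row of $W^{L+1}$ and write $W$ for all these weights. They are independent uniform signs, as produced by any continuous symmetric initialization of latent weights.

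The label is $y=\operatorname{sign}f_\theta(z)$, where the teacher's filter $\theta$ is uniform on the unit sphere and independent of $W$. Thus all binary layers of the student are already correct, and only $w$ is trained. We take $\|w\|=1$. The loss is the hinge loss, which equals $1-yf_w$ because $|f_w|\le1$.

The scale $a$ lies in $[1,2\sqrt K]$. The unnormalized network has $a=1$, and Sari et al. propose $a=\sqrt K$ or $\sqrt{3K}$. The scale affects only backpropagation, where the clipped straight-through estimator replaces the derivative of the sign by $\mathbf 1_{[-1,1]}$. Gradients pass through the *active* units
$$M_0=\{j:|t_j|\le1\},\qquad M_l=\{k:|s^l_k|\le a\}.$$
Let $W^l_k$ be row $k$ of $W^l$, and let $\Pi$ project on $w^\perp$. Up to a positive constant, the negative gradient is
$$G=yA,\qquad A=\sum_{j\in M_0}g^0_j\,\Pi z_j,\qquad g^L=v,\qquad g^{l-1}=\sum_{k\in M_l}g^l_kW^l_k. \tag{1}$$

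Throughout, $L\ge1$ is fixed, $K\to\infty$, and $\log^2K\le d\le K^{1/5}$. The letter $C$ denotes a constant and $\Lambda$ a quantity bounded by a fixed power of $\log K$. Both may change from line to line. A quantity is *negligible* if it is $O(K^{-r})$ for every $r$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Put $\kappa=\sqrt{2/\pi}$, $p=\mathbb P(|t_1|\le1)$ and $h=\mathbb P(|s^1_1|\le a)\asymp a/\sqrt K$. Write $\theta=\rho w+\sqrt{1-\rho^2}\,\eta$ with $\eta$ a unit vector in $w^\perp$, and put $u_j=\langle\eta,z_j\rangle$.

The prediction is an odd Boolean function $F$ of $x^0$. Fourier expansion therefore gives the test error
$$\operatorname{err}(w)=\frac12-\frac12\sum_{|S|\text{ odd}}\hat F(S)^2\Big(\frac2\pi\arcsin\rho\Big)^{|S|}. \tag{2}$$
It decreases in $\rho$, and $|\operatorname{err}(w)-\frac12|\le|\rho|/2$.

We use three facts about a single input.

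- **(F1)** Given $t$ and $W$, the vector $A$ is $N(0,R^2\Pi)$, where $R^2=\sum_{j\in M_0}(g_j^0)^2$.
- **(F2)** The set $M_l$ is independent of $g^l$. It contains each unit independently, with probability $h$ if $l\ge1$ and $p$ if $l=0$. Indeed, the magnitudes of the dot products in a layer are independent of their signs, and $g^l$ depends only on these signs and on higher weights.
- **(F3)** Given $z,s^1,\dots,s^L$, the rows of $W$ are independent, and $W^l_{kj}$ has mean $s^l_kx_j^{l-1}/K$ for $l\le L$.

All examples share the same weights, so we must also follow two independent inputs $z,z'$. Primes refer to $z'$, and $\xi^l$ denotes the teacher's activations. The *type* of unit $k$ in layer $l$ is $(x^l_k,\xi^l_k,x'^l_k,\xi'^l_k)\in\{\pm1\}^4$. For a row of weights, its *type sum* $b(\tau)$ is the sum of its entries over the input units of type $\tau$. Let $\mathcal F$ be generated by $z,z'$ and all type sums of all rows, including $v$. It determines the four forward passes. Fixing its value constrains each row separately. Hence, given $\mathcal F$, the rows are independent and uniform subject to their type sums.

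**Lemma 1.** *Fix $\theta$ with $|\rho|\le\frac12$. Put $r_{-1}=\rho$ and $r_l=\frac2\pi\arcsin r_{l-1}$. W.o.p. the passes are* regular: *all type sums are at most $\sqrt K\log K$ in absolute value, and the fraction of units of type $\tau$ in layer $l$ is*
$$\tfrac1{16}(1+r_l\tau_1\tau_2)(1+r_l\tau_3\tau_4)+O(\Lambda/\sqrt K).$$
*For regular passes, any $r\le K/200$ distinct entries of one row satisfy*
$$\big|\mathbb E[W^l_{kj_1}\cdots W^l_{kj_r}\mid\mathcal F]\big|\le(\Lambda r/K)^{r/2}. \tag{3}$$
*Given regular lower layers, a unit in layers $1,\dots,L$ is active for both inputs with probability at most $Ch^2$.*

**Proof of Lemma 1.** In layer $0$ the types are independent with the stated probabilities. Given the lower layers, the types in layer $l$ are independent and identically distributed. Each is the sign pattern of a sum of independent vectors in $\mathbb R^4$. By induction, the covariance of this sum divided by $K$ is within $\Lambda/\sqrt K$ of that of two independent pairs with correlation $r_{l-1}$. It is uniformly nondegenerate, since $|r_{l-1}|\le\frac12$.

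For independent centred vectors $X_j\in\mathbb R^4$ with total covariance $\Sigma$, the Gaussian approximation of their sum on convex sets has error at most $C\sum_j\mathbb E\|\Sigma^{-1/2}X_j\|^3$ (Bentkus, 2005). Here this is $O(K^{-1/2})$, which gives the type probabilities. Hoeffding's inequality gives the fractions and bounds the type sums.

For (3), take $n$ uniform signs conditioned to have sum $b$, and let $m_r$ be the mean of a product of $r$ of them. Multiplying this product by the sum gives
$$bm_r=rm_{r-1}+(n-r)m_{r+1}.$$
If $\beta\ge4|b|/n$ and $\beta^2\ge4/n$, induction yields $|m_r|\le(\beta\sqrt r)^r$ for $r\le n/2$. Each type has at least $K/100$ units, and entries of different types are conditionally independent. This proves (3).

Finally, split a row according to whether $x^{l-1}$ and $x'^{l-1}$ agree. For the unit to be active for both inputs, the two independent partial dot products must lie in $[-a,a]$. Each does so with probability at most $Ca/\sqrt K$. ∎

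## 3 Effect of Removing BatchNorm

In this section $a\ge1$ is a constant, so $h\asymp K^{-1/2}$.

An *optimizer* is any randomized procedure of the following form. It is given $W$. In round $i$ it chooses $w_i$ from what it has seen, and receives the gradient $G_i$ of (1) at $w_i$ on a fresh example. After $n$ rounds it outputs $\hat w$. This covers every batch size, learning rate, momentum rule, preconditioner and clipping rule, with unlimited memory and computation.

**Theorem 1.** *For every optimizer and every $n$, compare the law of $(W,\theta,G_1,\dots,G_n,\hat w)$ with its law when the labels are replaced by independent fair coins. Their total variation distance is at most*
$$\big(\Lambda\, n\,K^{-L/2}\big)^{1/3},$$
*where $\Lambda$ does not depend on the optimizer or on $n$. In particular, if $n\le K^{L/2-\epsilon}$ for a fixed $\epsilon>0$, then $\operatorname{err}(\hat w)\to\frac12$ in probability.*

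The proof uses three lemmas. The first gives the size of the gradient.

**Lemma 2.** *Let $R_0^2=pK(hK)^L$. W.o.p., $|R/R_0-1|\le\Lambda K^{-1/4}$.*

**Proof of Lemma 2.** Let $e^l$ be $g^l$ restricted to $M_l$. W.o.p. $|M_l|\le2hK$ for $l\ge1$. An $m\times K$ matrix $X$ of independent signs satisfies
$$\|XX^\top/K-I\|\le C(\sqrt m+r)/\sqrt K$$
with probability at least $1-2e^{-r^2}$, provided $\sqrt m+r\le\sqrt K$ (Vershynin, 2018, Theorem 4.6.1). Take $r=\sqrt{hK}\log K$ and a union bound over all sets of at most $2hK$ rows. Then w.o.p.
$$\|g^{l-1}\|^2=K\|e^l\|^2\big(1+O(\Lambda K^{-1/4})\big).$$
By (F3) and Hoeffding's inequality, w.o.p. $\|g^{l-1}\|_\infty\le2\|e^l\|\log K$. Hence $\|g^l\|_\infty^2\le\Lambda\|g^l\|^2/K$ in every layer. By (F2) and Bernstein's inequality, w.o.p.
$$\|e^l\|^2=h\|g^l\|^2\big(1+O(\Lambda K^{-1/4})\big),$$
with $p$ in place of $h$ for $l=0$. Iterate from $\|g^L\|^2=K$. ∎

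For $a=1$ the variance thus grows by $hK\sim\sqrt{8K/\pi}$ per layer. Sari et al. obtain the factor $K$ because their calculation omits the straight-through indicator.

The next lemma is the main step. It shows that, for a typical fixed network, any odd statistic of the backpropagated vector averages out almost perfectly over the data. Let $\tilde g$ be computed like $g^0$ in (1), with the same active sets and the same $W^1$, but with independent copies of $W^2,\dots,W^{L+1}$.

**Lemma 3.** *Fix $\theta$ with $|\rho|\le\frac12$. Let $\varphi(z,y,f;g)$ be odd in $g$, with $|\varphi|\le\Phi$. Then*
$$\mathbb E_W\big(\mathbb E_z\,\varphi(z,y,f_w;g^0)\big)^2\le\Lambda K^{-L/2}\,\mathbb E\,\varphi(z,y,f_w;\tilde g)^2+\Phi^2\cdot\text{negligible},$$
*uniformly in $\varphi$ and $\rho$.*

The proof combines an expansion in even subgraphs, as used for spin glasses by Aizenman et al. (1987), with an exchangeability argument related to the maximal correlation bound of Dembo et al. (2001).

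**Proof of Lemma 3.** The left side is $\mathbb E[\varphi\varphi']$ for two independent inputs. Condition on $\mathcal F$ and $W^1$, and put $S_l=M_l\cap M'_l$. By Lemma 1 and binomial tail bounds, w.o.p. the passes are regular and
$$hK/2\le|M_l|,|M_l'|\le2hK,\qquad|S_l|\le\log^2K\qquad(1\le l\le L).$$
We work on this event. Its complement gives the negligible term.

*Step 1: expansion.* Let $M_{L+1}$ consist of the output unit. Let $\mathcal G$ be the graph whose edges at *level* $l=1,\dots,L$ join all of $M_l$ to all of $M_{l+1}$. For $k\in M_1$, the value $g^1_k$ is the sum, over upward paths from $k$ to the output, of the product of the weights on the path. Thus $\varphi$ is a function of the signs on the edges:
$$\varphi=\sum_{H\subseteq\mathcal G}\hat\varphi(H)\,W_H,$$
where $W_H$ is the product of the weights on $H$. The coefficients are determined by $(z,W)$ and do not involve $z'$. Parseval's identity gives
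$$\sum_H\hat\varphi(H)^2=\mathbb E[\varphi(z,y,f_w;\tilde g)^2\mid z,W]. \tag{4}$$

The path sums have three symmetries.

- Flipping all edges at a vertex in layers $2,\dots,L$ leaves them unchanged. So $\hat\varphi(H)=0$ unless $H$ has even degree at all these vertices.
- Flipping a whole level negates them. So $\hat\varphi(H)=0$ unless $H$ meets every level.
- Permuting the vertices within $M_2,\dots,M_L$ leaves them unchanged. So $\hat\varphi$ is invariant under these permutations.

Expand $\varphi'$ on $\mathcal G'$ in the same way. For an edge set $Y$, let $r_k$ be the number of its edges going down from vertex $k$, and put $\lambda(Y)=\prod_k(\Lambda r_k/K)^{r_k/2}$. By (3) and the inequality $(r+r')^{r+r'}\le2^{r+r'}r^rr'^{r'}$, we can fix this $\Lambda$ so that
$$|\mathbb E[W_{Y\cup Y'}\mid\mathcal F]|\le\lambda(Y)\lambda(Y')$$
for all disjoint $Y\subseteq\mathcal G$ and $Y'\subseteq\mathcal G'$. Group the pairs $H,H'$ by their common part $X$, whose weights cancel in $W_HW_{H'}$. The Cauchy–Schwarz inequality gives
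$$\big|\mathbb E[\varphi\varphi'\mid\mathcal F,W^1]\big|\le\frac{T+T'}2,\qquad T=\sum_{X\subseteq\mathcal G\cap\mathcal G'}\Big(\sum_{Y\subseteq\mathcal G\setminus X}|\hat\varphi(X\cup Y)|\,\lambda(Y)\Big)^2, \tag{5}$$
where $T'$ is the same expression for $z'$.

*Step 2: counting.* Call the output unit and the vertices of $S_1,\dots,S_L$ *roots*. Their number $V_0$ is at most $\Lambda$. Edges of $X$ join roots. So every $Y$ that contributes to $T$ has even degree at all non-root vertices of layers $2,\dots,L$. Let $\mathcal Y$ be the family of all $Y\subseteq\mathcal G$ with this property. Let $q(Y)$ be the number of levels that $Y$ meets, and put $\omega=1/(L\log^4K)$. We claim that, for some $\delta=\Lambda K^{-1/2}$,
$$\sum_{Y\in\mathcal Y}\lambda(Y)^2\,\omega^{-|Y|}\,\delta^{-q(Y)}\le2. \tag{6}$$

Consider the sets $Y$ with $E\ge1$ edges that touch exactly $V$ non-root vertices, so $V\le2E$. Put $\bar V=\max(V,1)$ and $U=V+V_0\le\Lambda\bar V$. The graph $\mathcal G$ has $N\le C\sqrt K$ vertices, so there are at most $(eN/\bar V)^V$ choices of the non-root vertices. There are at most $\binom{E+U-1}{E}\le(e(3+V_0))^E$ choices of the numbers $r_k$. For each of these, the choices of edges contribute at most $\prod_k\binom U{r_k}r_k^{r_k}\le(eU)^E$ to the sum of $\prod_kr_k^{r_k}$. Hence the sum of $\lambda(Y)^2\omega^{-E}$ over these sets is at most
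$$\Lambda^EK^{-E}N^V\bar V^{E-V}\le\Lambda^EK^{-E}N^{\max(E,V)}\le\Lambda^EK^{-m/2},\qquad m=E-(V-E)_+ .$$

Suppose $Y\in\mathcal Y$ has $c$ connected components without a root. Such a component has at most one more vertex than it has edges. Any other component has at most as many non-root vertices as edges. Thus $V-E\le c$.

A rootless component has no edge at level $L$. Summing its degrees over layers $L,L-1,\dots,2$ in turn shows that it has an even number of edges at every level. It therefore has at least two edges, and meets fewer levels than it has edges. Consequently $c\le E/2$ and $q(Y)\le E-c$, which give
$$q(Y)\le m,\qquad E\le2m.$$
For each $m\ge1$ there are at most $10^m$ pairs $(E,V)$. For $\delta\le1$, the sum in (6) is therefore at most
$$1+\sum_{m\ge1}\big(10\Lambda^2K^{-1/2}/\delta\big)^m.$$
This proves the claim. We enlarge $\delta$ by a power of $\log K$ so that also $|S_l|/|M_l|\le\delta$.

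*Step 3: each level costs a factor $\delta$.* Apply the Cauchy–Schwarz inequality and (6) to the inner sum in (5), and write $H=X\cup Y$. We have $Y\supseteq H\setminus\mathcal G'$ and $|\mathcal G\cap\mathcal G'|\le1/\omega$. Therefore
$$T\le2\sum_H\hat\varphi(H)^2\,\delta^{q(H\setminus\mathcal G')}\sum_{X\subseteq H\cap\mathcal G'}\omega^{|H\setminus X|}\le2e\sum_H\hat\varphi(H)^2\,\delta^{q(H\setminus\mathcal G')}.$$
Let $H_l\subseteq M_l$ be the set of lower endpoints of the level-$l$ edges of $H$. It is nonempty whenever $\hat\varphi(H)\neq0$. If $H\setminus\mathcal G'$ misses level $l$, then $H_l\subseteq S_l$. Hence
$$\delta^{q(H\setminus\mathcal G')}\le\prod_{l=1}^L\big(\delta+\mathbf 1\{H_l\subseteq S_l\}\big).$$
Average over independent uniform permutations of $M_2,\dots,M_L$. They preserve $\hat\varphi$, and they send $H_l$ into $S_l$ with probability at most $\delta$. We obtain
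$$T\le2e(2\delta)^{L-1}\sum_H\hat\varphi(H)^2\big(\delta+\mathbf 1\{H_1\subseteq M'_1\}\big).$$
On the right, only $M_1'$ depends on $z'$. Given $(z,W)$, the vector $x'^0$ is uniform, so any fixed unit lies in $M_1'$ with probability $h$. By (4), the right side has expectation at most
$$2e(2\delta)^{L-1}(\delta+h)\,\mathbb E\varphi(z,y,f_w;\tilde g)^2.$$
The same bound holds for $T'$, and (5) completes the proof. ∎

Given $W,w,\theta$, let $\mu$ be the law of $G$, and let $\mu_0$ be its law with a random label. By (F1), $\mu_0$ is the law of $A$ and does not depend on $\theta$. Moreover,
$$\mu-\mu_0=\tfrac12\,\mathbb E_z\big[y(\boldsymbol\delta_A-\boldsymbol\delta_{-A})\big],\qquad|\mu-\mu_0|\le\mu_0, \tag{7}$$
where $\boldsymbol\delta_A$ is a point mass. Put $\chi^2=\int(d\mu/d\mu_0-1)^2d\mu_0\le1$. By rotation invariance it depends only on $W$ and $\rho$.

**Lemma 4.** *For every fixed $w$, we have $\mathbb E_{W,\theta}\,\chi^2\le\Lambda K^{-L/2}$.*

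**Proof of Lemma 4.** The probability that $|\rho|>\frac12$ is at most $2e^{-d/8}$, which is negligible. So fix $\theta$ with $|\rho|\le\frac12$. Write points of $w^\perp$ as $o=(o_1,o_2)$, with $o_1$ along $\eta$. Let $I$ be the interval for $R$ in Lemma 2, and put
$$\mathcal O=\big\{o:\ \|o\|\le2R_0\sqrt d,\ \ |o_1|\le2R_0\sqrt{L\log K}\big\}.$$
By (F1) and Gaussian tail bounds, $\mathbb P(R\notin I\text{ or }A\notin\mathcal O)=O(K^{-L})$.

Let $\gamma_R$ be the $N(0,R^2I)$ density in the dimension of its argument, and put $\gamma=\gamma_{R_0}$. Since $d\Lambda K^{-1/4}\to0$, the ratio $\gamma_R/\gamma$ tends to $1$ at $o$, $o_1$ and $o_2$, uniformly in $R\in I$ and $o\in\mathcal O$. Outside a set of $W$ of negligible probability, $\mathbb P_z(R\in I)\ge\frac12$. For these $W$, the absolutely continuous part of $\mu_0$ has density at least $\gamma/4$ on $\mathcal O$.

For a deterministic vector $g$, write $R^2=\sum_{j\in M_0}g_j^2$. When $R\in I$, let $\psi_g$ be the density of $\sum_{j\in M_0}g_j\Pi z_j$ given $t$ and $\xi^0$. Define
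$$\varphi_o=\tfrac12\,y\,\mathbf 1\{R\in I\}\,\big(\psi_g(o)-\psi_g(-o)\big).$$
This is odd in $g$. Given $W$, both $g^0$ and $y$ are determined by $(t,\xi^0)$. So the part of (7) with $R\in I$ and $A\in\mathcal O$ has density $\mathbb E_z\varphi_o(g^0)$ on $\mathcal O$. The remaining part is bounded in absolute value by $\mu_0$, and its expected total mass is $O(K^{-L})$. Therefore
$$\mathbb E_W\chi^2\le8\int_{\mathcal O}\frac{\mathbb E_W(\mathbb E_z\varphi_o(g^0))^2}{\gamma(o)}\,do+O(K^{-L}). \tag{8}$$

Given $t$ and $\xi^0$, the variables $u_j$ with $j\in M_0$ are independent standard Gaussians restricted to half-lines with endpoints in $[-1,1]$. They are log-concave, with variances bounded below. So $\sum_{j\in M_0}g_ju_j$ is log-concave with variance at least $R^2/C$. A log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007). The coordinates $o_2$ remain Gaussian and independent of $o_1$. For $R\in I$ and $o\in\mathcal O$ we conclude that
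$$\psi_g(\pm o)\le\Phi_o:=C\gamma(o_2)/R_0.$$

Given $t$, the vector $\tilde g$ is independent of $\xi^0$, and the average of $\psi_g$ over $\xi^0$ is $\gamma_R$. Hence $\mathbb E\varphi_o(\tilde g)^2\le C\Phi_o\gamma(o)$. The bound on $|o_1|$ also gives $\Phi_o\le CK^{2L}\gamma(o)$. By Lemma 3, the integrand in (8) is at most $\Lambda K^{-L/2}\Phi_o$. Finally, $\int_{\mathcal O}\Phi_o\,do\le C\sqrt{\log K}$. ∎

**Proof of Theorem 1.** Comparison with a run on random labels is also used by Abbe and Sandon (2020). Take all expectations under random labels. The likelihood ratio of the true run is
$$D=\prod_{i\le n}\frac{d\mu}{d\mu_0}(G_i),$$
with the $i$-th factor evaluated at $w_i$. Given $W,\theta$ and the past, that factor has mean $1$ and variance $\chi_i^2=\chi^2(W,\langle w_i,\theta\rangle)$. Under random labels, $\theta$ is independent of $(W,w_i)$. Lemma 4 therefore gives
$$\mathbb E\sum_{i\le n}\chi_i^2\le\Delta:=\Lambda nK^{-L/2}.$$
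We may assume $\Delta\le1$. Let $\tilde D$ retain only the factors with $\chi_1^2+\dots+\chi_i^2\le\Delta^{2/3}$. This condition is decided before $G_i$ is drawn. So the partial products of $\tilde D$ form a martingale, as do their squares divided by the corresponding products of $1+\chi_i^2$. Hence $\mathbb E\tilde D=1$ and $\mathbb E\tilde D^2\le\exp(\Delta^{2/3})$. By Markov's inequality, the total variation distance is
$$\mathbb E(1-D)_+\le\mathbb P(D\ne\tilde D)+\mathbb E|1-\tilde D|\le\Delta^{1/3}+\big(e^{\Delta^{2/3}}-1\big)^{1/2}\le3\Delta^{1/3}.$$
Under random labels $\mathbb E\langle\hat w,\theta\rangle^2=1/d$, so $\operatorname{err}(\hat w)\to\frac12$ in probability by (2). When the distance tends to zero, the same holds under the true labels. ∎

Theorem 1 has two implications. i) Stabilizing the gradient variance is not enough. By Lemma 2, dividing the backward signal by $\sqrt{hK}$ in each layer removes the explosion, yet the theorem still applies. ii) The loss of signal is not special to the hinge loss. Lemma 3 lets $\varphi$ depend on the label and the output. So at a fixed filter with $|\rho|\le\frac12$, and for any loss, each bounded odd function of the gradient has a data average whose root mean square over $W$ is at most $\Lambda K^{-L/4}$ times its bound.

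## 4 BatchNorm and Sample Size

We now show that normalization removes the obstruction. With BatchNorm, the dot products $s\in\mathbb R^B$ of a unit over a mini-batch are replaced, in each binary layer, by
$$\hat s=\frac{Ps}{\sqrt{\hat\sigma^2+\varepsilon}},\qquad P=I-\frac{\mathbf 1\mathbf 1^\top}B,\qquad\hat\sigma^2=\frac{\|Ps\|^2}B.$$
Here $\varepsilon>0$ is a constant, the gain and shift have their initial values $1$ and $0$, and $\operatorname{sign}(0)=1$. Backpropagation passes through the batch statistics. The straight-through Jacobian of a unit is
$$J(s)=\operatorname{diag}\big(\mathbf 1\{|\hat s_b|\le1\}\big)\,\frac{P-\hat s\hat s^\top/B}{\sqrt{\hat\sigma^2+\varepsilon}}.$$
At test time BatchNorm uses population means, which vanish by the symmetry $z\mapsto-z$. So all variants define the same classifier, with test error (2).

Start from any fixed $w$, average the negative gradients of $n$ examples, and let $\hat w$ be the direction of this average. This is the limit of one gradient step with a large learning rate.

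**Theorem 2.** *For every $\delta>0$ there is a constant $C$, independent of $K$, $d$ and $a$, such that for all large $K$ we have $\operatorname{err}(\hat w)\le\delta$ with probability at least $1-\delta$ in each of the following cases:*

*i) the network uses BatchNorm with a fixed batch size $B\ge10$, and $n\ge Cd$;*

*ii) the network uses a scale $1\le a\le2\sqrt K$, and $n\ge Cd\,(\sqrt K/a)^L$.*

**Proof of Theorem 2.** We first show that a small angle suffices. If two sign vectors differ in a fraction $\beta$ of their entries, a random row gives them different signs with probability at most $C\sqrt\beta$. Indeed, for $0<\beta\le\frac12$, the partial dot product over the differing entries has mean absolute value at most $\sqrt{\beta K}$, and the rest has atoms of size at most $C/\sqrt K$. By Jensen's inequality, the test error at angle $\phi$ from $\theta$ has mean at most $C\phi^{2^{-L-1}}$ over $W$. Since (2) is monotone, it suffices to bring $\hat w$ within a small constant angle of $\theta$.

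As $\rho\to0$ in probability, we may consider deterministic sequences with $\rho\to0$. Then $\|\eta-\theta\|\to0$. Let $G$ be the negative gradient of one example, or of one batch in case i), and put $Z=\langle G,\eta\rangle$. Reflecting the data in the directions orthogonal to $w$ and $\theta$ shows that $\mathbb E_zG=(\mathbb E_zZ)\eta$. Let $Z'$ use independent data and the same $W$. We shall find $\zeta>0$ such that
$$\mathbb EZ\sim\zeta,\qquad\mathbb EZZ'\sim\zeta^2,\qquad\mathbb E\|G\|^2\le Cd\,\zeta^2\nu, \tag{9}$$
where $\nu=1$ in case i) and $\nu=h^{-L}$ in case ii). The first two relations give $\mathbb E_zZ/\zeta\to1$ in mean square. The average $\bar G$ then satisfies
$$\mathbb E\|\bar G/\zeta-\eta\|^2\le o(1)+Cd\nu/n,$$
which proves the theorem.

*Case i): moments.* We compute $Z$ by a forward recursion. Define vectors in $\mathbb R^B$ by
$$\alpha^0_j=\big(u_{bj}\mathbf 1\{|t_{bj}|\le1\}\big)_{b\le B},\qquad\alpha_k^l=J(s_k^l)\sum_jW^l_{kj}\alpha_j^{l-1}.$$
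Dropping the constant factor in the loss, $Z=\sum_by_b\sum_kv_k\alpha^L_{bk}$.

By induction, the central limit theorem and Hoeffding's inequality, the frequencies of the student's sign patterns in $\{\pm1\}^B$ are w.o.p. within any fixed distance of exchangeable limits. These limits give positive mass to every pattern with exactly one plus. This is clear in layer $0$. If it holds in layer $l-1$, then $Ps^l_k/\sqrt K$ tends to a nondegenerate isotropic Gaussian on $\mathbf 1^\perp$, so it holds in layer $l$.

For $b<B$, consider the sum of a row over the input units whose only plus is at $b$. These $B-1$ sums are independent and have at least $K/C$ terms each. Given the other entries, $s_b-s_B$ is twice the $b$-th sum plus a constant. Hence
$$\mathbb P(\hat\sigma\le r)\le\big(C(r+1)/\sqrt K\big)^{B-1}.$$
Since $\|J\|\le(\hat\sigma^2+\varepsilon)^{-1/2}$ and $B\ge10$, the conditional eighth moment of $\sqrt K\|J\|$ is bounded.

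The Cauchy–Schwarz and Khintchine inequalities now bound the conditional mean of $\|\alpha_k^l\|^4$ by $CK^{-1}\sum_j\|\alpha_j^{l-1}\|^4$. The exceptional events contribute a negligible amount, because $\|J\|\le\varepsilon^{-1/2}$ always. Thus $\mathbb E\|\alpha^l_k\|^4\le C$ and $\mathbb EZ^4\le CK^2$. The same argument applies in every direction of $w^\perp$, so $\mathbb E\|G\|^2\le CdK$.

*Case i): limits.* Attach to each unit its student activations $x$, teacher activations $\xi$ and vector $\alpha$, for each of two independent batches. We claim that the empirical second moments of these vectors in layer $l$ converge in probability, with the following limits:

- the two batches are uncorrelated;
- $\xi$ has identity covariance and is uncorrelated with $x$;
- the moment of $\alpha\xi^\top$ is $\Gamma_l$, where $\Gamma_0=p\kappa I$ and $\Gamma_l=c_lP\Gamma_{l-1}$ with $c_l>0$.

This holds in layer $0$ because $\rho\to0$. Given layer $l-1$, the units of layer $l$ are independent and identically distributed. By the fourth moment bound, their inputs divided by $\sqrt K$ satisfy Lyapunov's central limit theorem. Write $(s,s^*,\tilde\alpha)$ for the Gaussian limit of one batch. The limiting output is
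$$\big(\operatorname{sign}Ps,\ \operatorname{sign}s^*,\ J_0(s)\tilde\alpha\big),$$
where $J_0$ is $J$ with $\varepsilon=0$. This map is almost surely continuous, so the fourth moment bounds and Chebyshev's inequality give convergence of the second moments. The map is also odd, and uncorrelated Gaussian vectors are independent. So the first two properties persist.

For the third, $s^*$ is independent of $(s,\tilde\alpha-\Gamma_{l-1}s^*)$. Hence $\Gamma_l=\kappa\,\mathbb E[J_0]\,\Gamma_{l-1}$. The matrix $\mathbb EJ_0$ is invariant under permutations and annihilates $\mathbf 1$, so it is a multiple of $P$. Some $|\hat s_b|$ is at most $1$, so $\operatorname{tr}J_0\ge(1-2/B)/\hat\sigma>0$. This proves the claim.

A last application of the central limit theorem, to $v$, shows that $Z/\sqrt K$ and $Z'/\sqrt K$ have independent limits with mean $\kappa\operatorname{tr}\Gamma_L>0$. Their fourth moments are bounded, so (9) holds with $\zeta=\kappa\sqrt K\operatorname{tr}\Gamma_L$.

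*Case ii): second moment.* Put $\zeta=p\kappa^{L+2}\sqrt K(h\sqrt K)^L$. Let $e^l$ be $g^l$ restricted to $M_l$. By (F3), the conditional mean of $\|g^{l-1}\|^2$ is at most
$$K\|e^l\|^2+\langle e^l,s^l\rangle^2/K\le5K\|e^l\|^2.$$
With (F1) and (F2), this gives $\mathbb E\|G\|^2\le dK(5hK)^L$, the last part of (9).

For the other parts, put $\bar u_j=u_j\mathbf 1\{j\in M_0\}$ and expand in paths:
$$Z=y\sum_{k_0,\dots,k_L}\bar u_{k_0}\,v_{k_L}\prod_{l=1}^LW^l_{k_lk_{l-1}}\mathbf 1\{k_l\in M_l\}.$$
Irregular passes and values $|u_j|>\log K$ contribute negligibly throughout.

*Case ii): paths that meet.* In $\mathbb EZZ'$, consider pairs of paths that coincide in a given set of $i\ge1$ layers. Suppose they share $c$ edges, counting the edge to the output. There are at most $K^{2L+2-i}$ such pairs. By Lemma 1, both paths are active with probability at most $Ch^{2L}$. By (3), the conditional mean of the product of their weights is at most $\Lambda K^{c-L-1}$ in absolute value. Their total contribution is thus at most $\Lambda\zeta^2K^{c-i}$.

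Always $c\le i$, and $c\le i-1$ unless the paths coincide in layer $L$. In that remaining case the two factors $v_{k_L}$ cancel, and we first average $yy'$ over $v$. The Gaussian approximation in Lemma 1 bounds this average by $\Lambda/\sqrt K$. So paths that meet contribute $o(\zeta^2)$.

*Case ii): disjoint paths.* There are $(1+o(1))K^{2L+2}$ disjoint pairs, and all contribute equally. Take the paths through units $1$ and $2$ of every layer. They are both active with probability exactly $h^{2L}$. Conditionally on this event, the layers are still generated in order, with rows $1$ and $2$ conditioned to be active. All type fractions are $\frac1{16}+o(1)$.

We need two identities. In both, $x,\xi,\xi'$ are the activations entering the row. The first is
$$K\,\mathbb E\big[v_1v_2\operatorname{sign}\langle v,\xi\rangle\operatorname{sign}\langle v,\xi'\rangle\big]=\kappa^2(\xi_1\xi_2'+\xi_1'\xi_2)+o(1). \tag{10}$$
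Let units $1,2$ have types $\tau,\tau'$, and let $n_\tau$ count the units of type $\tau$. Given the type sums, $v_1v_2$ has mean
$$\frac{b(\tau)b(\tau')-n_\tau\mathbf 1\{\tau=\tau'\}}{n_\tau(n_{\tau'}-\mathbf 1\{\tau=\tau'\})}.$$
The variables $b(\tau)/\sqrt K$ tend, with all moments, to independent $N(0,\frac1{16})$ variables. Their regression coefficients on the limits of $\langle v,\xi\rangle/\sqrt K$ and $\langle v,\xi'\rangle/\sqrt K$ are $\tau_2/16$ and $\tau_4/16$. After multiplication by the two signs, only the product of these two limits has nonzero mean. This proves (10).

The second identity concerns a row $\varrho$ conditioned on $|\langle\varrho,x\rangle|\le a$:
$$\sqrt K\,\mathbb E\big[\varrho_j\operatorname{sign}\langle\varrho,\xi\rangle\big]=\kappa\xi_j+o(1). \tag{11}$$
It also holds with $x'$ for $x$ or $\xi'$ for $\xi$. To prove it, put $s=\langle\varrho,x\rangle$ and $s^*=\langle\varrho,\xi\rangle$. Given both, $\varrho_j$ has mean $(1+o(1))\,\xi_j(s^*+x_j\xi_js)/K$. Given $s$ with $|s|\le2\sqrt K$, the hypergeometric central limit theorem shows that $s^*/\sqrt K$ tends to $N(0,1)$, with bounded second moment. This gives (11).

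Now integrate out the layers from the top, using (10) once and then (11) for two rows in each layer. Each error term is an $o(1)$ function of the types in the layer below. It multiplies lower weights whose means given $\mathcal F$ are $b(\tau)/n_\tau$. These have mean absolute value $O(K^{-1/2})$, even given the lower layers and the activity of the row. So the errors remain of lower order.

At the bottom, $\mathbb E[\bar u_1\bar u_2'(\xi_1^0\xi'^0_2+\xi'^0_1\xi^0_2)]\to p^2\kappa^2$. Altogether,
$$\mathbb EZZ'\sim K^{2L+2}\,h^{2L}\,(\kappa^2/K)^{L+1}\,p^2\kappa^2=\zeta^2.$$
The same calculation for one path starts from $\sqrt K\,\mathbb E[v_1\operatorname{sign}\langle v,\xi\rangle]=\kappa\xi_1+o(1)$. It gives $\mathbb EZ\sim K^{L+1}h^L(\kappa/\sqrt K)^{L+1}p\kappa=\zeta$. This proves (9). ∎

For $d=\lceil\log^2K\rceil$, the two theorems show that the unnormalized network needs $K^{L/2+o(1)}$ examples, and that this many suffice. The normalized network needs only $O(\log^2K)$. The gap exceeds any given power of the width at some fixed depth.

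The proofs also locate the cause. For $a=1$ the mean gradient has size $\zeta\asymp\sqrt K$ at every fixed depth, while its variance per coordinate is $R_0^2\asymp K^{1+L/2}$. Only the noise explodes with the width. Normalization helps because it raises the fraction of active units from order $K^{-1/2}$ to a constant.

## 5 Relation to Experiments

We report no new experiments. On a binary ResNet-56 trained with Adam, Sari et al. obtain $88.8\%$ accuracy with BatchNorm. They obtain $87.9\%$ and $79.6\%$ with centring and the scales $\sqrt{3K}$ and $\sqrt K$, and $31.7\%$ with no normalization. Their architecture lies outside our model. Our theorems give a mechanism for the large gap that survives the use of Adam, but they do not rank the three normalized variants. Chen et al. (2021) train BNNs without BatchNorm using adaptive gradient clipping. This is consistent with our results, since their method also divides the weights by the square root of the fan-in.

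## 6 Conclusion

Each unnormalized binary layer multiplies by order $\sqrt K$ the number of examples needed to learn the filter below it from gradients. No processing of those gradients avoids this cost. BatchNorm, or a fixed scale of order $\sqrt K$, removes it.

The results concern fixed depth, fixed random upper layers and fresh examples. Theorem 1 also needs the optimizer to learn from gradients alone. A method that can read loss values may bypass backpropagation with a derivative-free search, for which the scale plays no role. Two questions remain open: whether the cost $(\sqrt K/a)^L$ is also necessary at intermediate scales, and what happens when all layers are trained together.

## References

Abbe, E. and C. Sandon (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.

Aizenman, M., J. L. Lebowitz, and D. Ruelle (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Communications in Mathematical Physics* 112.

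Balduzzi, D., M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams (2017). The shattered gradients problem: If resnets are the answer, then what is the question? arXiv:1702.08591.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory of Probability and Its Applications* 49.

Blumenfeld, Y., D. Gilboa, and D. Soudry (2019). A mean field theory of quantized deep networks: The quantization-depth trade-off. arXiv:1906.00771.

Chen, T., Z. Zhang, X. Ouyang, Z. Liu, Z. Shen, and Z. Wang (2021). "BNN − BN = ?": Training binary neural networks without batch normalization. arXiv:2104.08215.

Dembo, A., A. Kagan, and L. A. Shepp (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Eamaz, A. (2026). What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

Eilers, L., R.-M. Memmesheimer, and S. Goedeke (2024). A generalized neural tangent kernel for surrogate gradient learning. arXiv:2405.15539.

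Hubara, I., M. Courbariaux, D. Soudry, R. El-Yaniv, and Y. Bengio (2018). Quantized neural networks: Training neural networks with low precision weights and activations. *Journal of Machine Learning Research* 18.

Ioffe, S. and C. Szegedy (2015). Batch normalization: Accelerating deep network training by reducing internal covariate shift. arXiv:1502.03167.

Jeong, H., J. Xin, and P. Yin (2025). Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.

Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.

Philipp, G., D. Song, and J. G. Carbonell (2017). The exploding gradient problem demystified. arXiv:1712.05577.

Sari, E., M. Belbahri, and V. Partovi Nia (2019). How does batch normalization help binary training? arXiv:1909.09139.

Shalev-Shwartz, S., O. Shamir, and S. Shammah (2017). Failures of gradient-based deep learning. arXiv:1703.07950.

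Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, G., J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz (2019). A mean field theory of batch normalization. arXiv:1902.08129.

Yin, P., J. Lyu, S. Zhang, S. Osher, Y. Qi, and J. Xin (2019). Understanding straight-through estimator in training activation quantized neural nets. arXiv:1903.05662.
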